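# A Short Proof of Ubhaya's Theorem on Uniform Approximation by Quasi-Convex and Convex Functions

Claude

*Autonomous unpublished manuscript*

Ubhaya showed that the greatest quasi-convex (convex) minorant of a bounded function on a convex set $S\subset R^n$, raised by a suitable constant, is its maximal best uniform approximation, and that this choice is an optimal Lipschitzian selection with constant 2. We give a short proof. The approximation formula and the upper bounds come from one order equivalence. The lower bounds for both problems come from a test function equal to $1$ at one point and $-1$ elsewhere, whose best approximations need not be computed. Optimality is obtained on each individual $S$. The constant is 2 unless $S$ is a point or, in the convex problem, an affine set; in these cases it is 1.

## 1. Introduction

This article concerns the two problems of best uniform approximation by quasi-convex and convex functions solved by Ubhaya [8, Theorems 3.2 and 4.1]. We prove those theorems without a representation of the minorant, without epigraphs, and without solving any particular approximation problem. The proof also identifies the domains on which their constants are attained.

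Fix a nonempty convex set $S\subset R^n$, and write $B$ for the space of bounded real functions on $S$, normed by $\|f\|=\sup_S|f|$. In the *quasi-convex problem*, $K$ consists of the functions $k\in B$ satisfying

$$k(\lambda s+(1-\lambda)t)\le\max\{k(s),k(t)\}\tag{1.1}$$

whenever $s,t\in S$ and $0\le\lambda\le1$. Equivalently, all the sets $\{k<\alpha\}$ are convex. In the *convex problem*, the requirement is instead

$$k(\lambda s+(1-\lambda)t)\le\lambda k(s)+(1-\lambda)k(t).\tag{1.2}$$

Put $\Delta(f)=\inf\{\|f-k\|:k\in K\}$. A function $k$ attaining this infimum is a *best approximation* to $f$, and it is *maximal* if it majorizes all the others. A *selection operator* $T'$ assigns a best approximation to each $f\in B$; in particular, $T'(h)=h$ for $h\in K$. Its least Lipschitz constant, possibly infinite, is denoted by $C(T')$. A Lipschitzian selection operator minimizing this constant is called *optimal*, or an OLSO. We write $D$ for the least Lipschitz constant of $\Delta$. Finally, let

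$$\bar f=\sup\{k\in K:k\le f\},\qquad T(f)=f'=\bar f+\Delta(f),$$

where the supremum is pointwise.

In Section 2 we show that $\Delta(f)=\frac12\|f-\bar f\|$, that $f'$ is the maximal best approximation, that $f\mapsto\bar f$ is nonexpansive, and that $C(T)\le2$. We also introduce the test function, which gives $D=1$ when $S$ has more than one point. In Sections 3 and 4 we deduce that $T$ is an OLSO with $C(T)=2$, provided that $S$ is not a point in the quasi-convex problem and is not affine in the convex problem. These provisos do not appear in [8], where the lower bounds are verified on $[0,3]$ and $[0,1]$, respectively. Proposition 4.2 shows that they are necessary and that $T$ remains optimal without them. For completeness, Proposition 3.2 and Section 5 recover the minorant formula and the one-sided approximation theorem of [8]. The main proof uses neither.

We now describe the relation to earlier work. The conditions (i) and (ii) of Section 2, and their use to obtain $f'$, are from [8]. Nonexpansiveness of $f\mapsto\bar f$ is proved there twice, by a sup-inf formula and by a Hausdorff-type distance between epigraphs. We use instead the familiar principle that an order-preserving map commuting with the addition of constants is nonexpansive; see Crandall and Tartar [4]. For lower semicontinuous functions, with a compact domain in the quasi-convex case, nonexpansiveness of the two minorant operators also appears in [3]. Ubhaya studied more general approximating sets in [9, 10]. We have not been able to consult those papers, which may well contain the order argument, and we claim no novelty for Proposition 2.1.

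The main simplification is in the proof of optimality, which the order argument does not address. In [8] this proof rests on two sequences of piecewise linear functions taken from [6, 7]. For each sequence one must solve the approximation problem and show that the solution is unique, on the whole interval or on a subinterval. Here all of this is replaced by the observation that a best approximation is at least as good as the zero function. The device of comparing a $\pm1$-valued function with a peak of height 2 comes from the theory of Lipschitz retractions; see [1, Chapter 1] for $c_0\subset\ell_\infty$ and [2, proof of Theorem 1] for spaces of continuous functions. Those arguments bound the constant of every retraction. Our $K$ admits the nonexpansive retraction $f\mapsto\bar f$, so the best approximation property has to enter, and it does so through Lemma 2.2. Unlike the examples in [8], our test function is discontinuous, which is permitted in $B$.

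## 2. Preliminaries

Everything in this section applies to both problems. The set $K$ contains the constants and has two further properties.

(i) It is closed under the addition of constants.

(ii) It contains the pointwise supremum of each nonempty subfamily that is uniformly bounded above.

The first is clear. For the second, replace $k$ by the supremum on the right side of (1.1) or (1.2), and then take the supremum on the left.

Since the constant $-\|f\|$ is a minorant of $f$, property (ii) shows that $\bar f$ is the greatest member of $K$ below $f$. Hence, by (i), for $k\in K$ and real $r$,

$$k\le f+r\iff k\le\bar f+r.\tag{2.1}$$

**Proposition 2.1.** *Let $f,h\in B$. Then $\Delta(f)=\frac12\|f-\bar f\|$, and $f'$ is the maximal best approximation to $f$. Moreover, $D\le1$,*

$$\|\bar f-\bar h\|\le\|f-h\|,\tag{2.2}$$

*and*

$$\|f'-h'\|\le\|f-h\|+|\Delta(f)-\Delta(h)|\le2\|f-h\|.\tag{2.3}$$

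*In particular, $\|f'-h'\|\le\|f-h\|$ when $\Delta(f)=\Delta(h)$.*

*Proof.* By (2.1), a function $k\in K$ satisfies $\|f-k\|\le r$ exactly when

$$f-r\le k\le\bar f+r.$$

As $\bar f+r\in K$, such a $k$ exists if and only if $f-\bar f\le2r$, and then $\bar f+r$ is the largest one. The least such $r$ is $\frac12\|f-\bar f\|$, which proves the first two assertions.

Next take $r=\|f-h\|$. Then $\bar h\le h\le f+r$, so $\bar h\le\bar f+r$ by (2.1). Exchanging $f$ and $h$ gives (2.2). The distance to any nonempty set is 1-Lipschitz by the triangle inequality, so $D\le1$, and (2.3) follows. ∎

We turn to the test function. Let $\chi_s$ equal $1$ at the point $s$ and $0$ elsewhere.

**Lemma 2.2.** *Let $b$ lie strictly between two distinct points $a,c\in S$, and let $g$ be any best approximation to*

$$f=2\chi_b-1.$$

*Then $\max\{g(a),g(c)\}\ge0$, and in the convex problem $g(a)\ge0$. Consequently, $D=1$ whenever $S$ has more than one point.*

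*Proof.* Since $0\in K$, we have $\|f-g\|\le\|f\|=1$, and so

$$g(b)\ge0\ge g(c).$$

The assertions about $g$ now follow from (1.1) or (1.2) at the point $b=\lambda a+(1-\lambda)c$, where $0<\lambda<1$. As $f(a)=f(c)=-1$, they give $\Delta(f)-\Delta(0)=\|f-g\|\ge1=\|f-0\|$. Thus $D\ge1$, and equality holds by Proposition 2.1. ∎

## 3. Approximation by Quasi-Convex Functions

Here $K$ is defined by (1.1).

**Theorem 3.1.** *The operator $T$ selects the maximal best quasi-convex approximation, $\Delta(f)=\frac12\|f-\bar f\|$, and (2.2) and (2.3) hold. If $S$ has more than one point, then $T$ is an OLSO, $C(T)=2$, and $D=1$.*

*Proof.* After Section 2, it remains to show that $C(T')\ge2$ for every selection operator $T'$. Take $a,b,c,f$ as in Lemma 2.2 and put $g=T'(f)$. Exchanging $a$ and $c$ if necessary, we have $g(a)\ge0$.

The function $h=-2\chi_a$ is quasi-convex, its sublevel sets being $\emptyset$, $\{a\}$, and $S$. Hence $T'(h)=h$. Since $f-h$ takes only the values $\pm1$,

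$$\|f-h\|=1,\qquad\|T'(f)-T'(h)\|\ge g(a)-h(a)\ge2.\qquad∎$$

Although it was not needed above, the description of $\bar f$ in [8, Theorem 3.1] also has a short proof. We write $\operatorname{co}$ for the convex hull.

**Proposition 3.2.** *For $f\in B$, the function $\bar f$ is characterized by*

$$\{\bar f<\alpha\}=\operatorname{co}\{f<\alpha\}\qquad\text{for all real }\alpha.\tag{3.1}$$

*If $S$ has more than one point, then*

$$\bar f(s)=\sup_P\ \inf_{t\in S\setminus P}f(t),\qquad s\in S,\tag{3.2}$$

*where $P$ runs over the nonempty convex subsets of $S$ that omit $s$.*

*Proof.* Let $Q=\operatorname{co}\{f<\alpha\}$. The convex set $\{\bar f<\alpha\}$ contains $\{f<\alpha\}$ and hence $Q$. On the other hand, the function equal to $\min\{\alpha,\inf f\}$ on $Q$ and to $\alpha$ elsewhere is a quasi-convex minorant of $f$. Thus $\bar f\ge\alpha$ outside $Q$. This proves (3.1), and a function is determined by its strict sublevel sets.

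By (3.1), $\bar f(s)\ge\alpha$ if and only if some convex $P\subset S$ omits $s$ and satisfies $f\ge\alpha$ on $S\setminus P$. An empty $P$ can be replaced by $\{t\}$ for any $t\in S\setminus\{s\}$. This gives (3.2). ∎

## 4. Approximation by Convex Functions

Now $K$ is defined by (1.2). The test function stays the same, and only $h$ changes. On $S=[0,1]$, the proof below amounts to taking $h(s)=2s-2$, $a=0$, $c=1$, and $b$ close to $1$. To treat other domains we use the standard fact that a convex subset of $R^m$, $m\ge1$, other than $R^m$ itself lies in a closed half-space [5, Corollary 11.5.2].

**Theorem 4.1.** *The operator $T$ selects the maximal best convex approximation, $\Delta(f)=\frac12\|f-\bar f\|$, and (2.2) and (2.3) hold. If $S$ is not an affine set, then $T$ is an OLSO, $C(T)=2$, and $D=1$.*

*Proof.* Again it remains to show that $C(T')\ge2$ for every selection operator $T'$. The fact just quoted, applied in the affine hull of $S$, gives an affine function $\ell$ that is nonconstant and bounded above on $S$. Normalize it so that $\sup_S\ell=0$ and $\ell(a)=-2$ for some $a\in S$. Then $h=\max\{\ell,-2\}$ is convex, with $-2\le h\le0$, and so $T'(h)=h$.

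Given $0<\varepsilon<2$, choose $c\in S$ with $\ell(c)>-\varepsilon$, and then $b$ strictly between $a$ and $c$ with $\ell(b)>-\varepsilon$. Let $f=2\chi_b-1$ and $g=T'(f)$. We have $|f-h|\le1$ away from $b$, and $1\le f(b)-h(b)<1+\varepsilon$. Also $g(a)\ge0$ by Lemma 2.2. Therefore

$$\|f-h\|<1+\varepsilon,\qquad\|T'(f)-T'(h)\|\ge g(a)-h(a)\ge2.$$

Letting $\varepsilon\to0$ gives $C(T')\ge2$. ∎

The next statement settles the domains excluded from Theorems 3.1 and 4.1.

**Proposition 4.2.** *Suppose that $S$ is affine in the convex problem, or is a single point in either problem. Then $T$ is the only selection operator, hence an OLSO, and $C(T)=1$. Here $D=0$ if $S$ is a point, and $D=1$ otherwise.*

*Proof.* A bounded convex function on a line is constant, so in each case $K$ consists of the constants. The only best approximation to $f$ is therefore $\frac12(\sup f+\inf f)$. This is a nonexpansive function of $f$ that fixes the constants, so $C(T)=1$. If $S$ is a point, then $\Delta$ vanishes identically. Otherwise Lemma 2.2 gives $D=1$. ∎

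## 5. Two One-Sided Problems

We conclude with [8, Theorem 5.1]. For either choice of $K$, approximate $f$ from $L_f=\{k\in K:k\le f\}$. Denote the distance from $f$ to $L_f$ by $\bar\Delta(f)$ and the least Lipschitz constant of $\bar\Delta$ by $\bar D$. Selection operators now choose best approximations from $L_f$.

**Theorem 5.1.** *For $f\in B$, the maximal best approximation from $L_f$ is $\bar f$, and $\bar\Delta(f)=\|f-\bar f\|$. The map $f\mapsto\bar f$ is an OLSO with constant 1. If $S$ has more than one point, then $\bar D=2$.*

*Proof.* We have $\bar f\in L_f$, and $k\le\bar f\le f$ for every $k\in L_f$. This proves the first two assertions. The map $f\mapsto\bar f$ is nonexpansive by (2.2), and no selection operator has a constant below 1, because each fixes the constant functions. Finally, $\bar\Delta=2\Delta$ by Proposition 2.1, so $\bar D=2D$ and Lemma 2.2 applies. ∎
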